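\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rk}{Remark}
\newtheorem{Cc}{Corollary}

\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}

\title{From $L^2$-decay to mesh-independent input-to-state stability in the maximum norm for upwind discretisations of hyperbolic balance laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The upwind splitting scheme for a one-dimensional linear hyperbolic system of balance laws with boundary feedback and disturbances is studied. Weldegiyorgis and Banda gave Lyapunov conditions for its input-to-state stability (ISS) in the $L^2$-norm on uniform grids. We prove that an exponential decay estimate for the undisturbed scheme in one $L^p$-norm implies ISS in every $L^q$-norm, including the maximum norm, at any smaller rate. One constant, which is not explicit, serves all grids on which the decay estimate holds. The cell widths are arbitrary and the Courant numbers may equal one. We assume that the coefficients are continuous, that no speed vanishes, and that the coupling of two components vanishes almost everywhere on the boundary of the set where their speeds agree. A $3\times3$ example with smooth coefficients shows that the last assumption cannot be dropped.
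\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the discretisation of the $k\times k$ system
\begin{equation}\label{eq:pde}
\partial_tW+\Lambda(x)\partial_xW+\Pi(x)W=F(x,t),\qquad x\in[0,l],\quad t\ge0.
\end{equation}
Here $\Lambda=\diag\{\Lambda^+,-\Lambda^-\}$, where $\Lambda^+=\diag\{\lambda_1,\dots,\lambda_m\}$, $\Lambda^-=\diag\{\lambda_{m+1},\dots,\lambda_k\}$ and all $\lambda_i$ are positive. The first $m$ components, $W^+$, move to the right and the others, $W^-$, to the left. The incoming values are set by the feedback law
\begin{equation}\label{eq:bc}
\begin{bmatrix}W^+(0,t)\\W^-(l,t)\end{bmatrix}
=K\begin{bmatrix}W^+(l,t)\\W^-(0,t)\end{bmatrix}+Mb(t),
\end{equation}
with arbitrary matrices $K,M\in\mathbb R^{k\times k}$. The functions $b$ and $F$ are disturbances. Input-to-state stability (ISS) means that the solution is bounded by a decaying multiple of its initial size plus a multiple of the size of the disturbances.

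Such systems arise when models of open channels, gas pipelines and transmission lines are linearised about a steady state \cite{BC}. Quadratic Lyapunov functions give ISS in the $L^2$-norm \cite{TPT}. Constraints on a water level or a pressure, however, are pointwise. They can be treated through $H^1$-estimates if the data and disturbances are differentiable. Bastin, Coron and Hayat \cite{BCH} obtained ISS in sup norms, also for quasilinear systems, from a different type of Lyapunov function. For $\Pi=0$ their condition is
\begin{equation}\label{eq:rho}
\rho_\infty(K):=\inf\{\|DKD^{-1}\|_\infty: D\text{ positive diagonal}\}<1,
\end{equation}
which is more restrictive than its Euclidean counterpart. For the linear differential equation, spectral theory also allows one to pass between norms when coincidences of the speeds are suitably restricted \cite{NRL,Li}.

The numerical theory rests on discrete quadratic Lyapunov functions \cite{BH,GS,GH}. Our starting point is the main theorem of Weldegiyorgis and Banda \cite[Theorem 2]{WB}: under three matrix inequalities, the upwind splitting scheme on a uniform grid is ISS in the discrete $L^2$-norm with respect to $b$. Related and later work treats distributed disturbances \cite{BW}, semilinear systems \cite{GNSV}, several space dimensions \cite{HHMT} and random data \cite{CHK}, again with quadratic functionals. Remark 1 of \cite{WB} notes that $L^2$-stability does not in itself control the maximum norm. On a uniform grid with $J$ cells, equivalence of norms costs a factor $\sqrt J$. The general comparison of peak and mean-square gains in \cite{BD} costs a factor proportional to the dimension $kJ$.

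The aim here is to remove this dependence on the grid. Let $S$ denote one step of the undisturbed scheme and suppose that $\|S^n\|_p\le C_0e^{-\eta_0t^n}$ for one $p\in[1,\infty]$. Under assumptions \textbf{A1}--\textbf{A3} below and the CFL condition, Theorem \ref{thm:main} gives, for each $0<\eta<\eta_0$,
\begin{equation}\label{eq:intro}
\|W^n\|_\infty\le C_1e^{-\eta t^n}\|W^0\|_\infty
+C_1\max_{s<n}e^{-\eta(t^n-t^s)}\big(|b^s|+\|F^s\|_\infty\big),
\end{equation}
together with the corresponding estimate in every $L^q$-norm. The constant $C_1$ depends on neither the number of cells, nor their widths, nor the time step. Assumptions \textbf{A1} and \textbf{A2} ask for continuous coefficients and non-vanishing speeds. Assumption \textbf{A3} restricts the coupling on the boundary of the set where two speeds agree. It allows speeds that cross at finitely many points or coincide on intervals.

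It follows that, under \textbf{A3}, the hypotheses of \cite[Theorem 2]{WB} already imply \eqref{eq:intro} (Corollary \ref{cor:disc}). On fine grids they can be replaced by the Lyapunov inequalities for the differential equation, with no separate sign condition on the source (Corollary \ref{cor:cont}). Condition \eqref{eq:rho} is not needed. Without \textbf{A3}, the hypotheses of \cite{WB} can hold while the maximum-norm gain tends to infinity under refinement (Theorem \ref{thm:sharp}). We know of no earlier mesh-independent passage from $L^2$-decay to maximum-norm ISS for this scheme.

Section \ref{sec:prelim} contains the assumptions and the main tool, a uniform version of Wiener's $1/f$ theorem. The scheme is analysed in Section \ref{sec:num}. Applications and the counterexample are given in Section \ref{sec:appl}, and Section \ref{sec:concl} concludes.

\section{Preliminaries and analytical results}\label{sec:prelim}

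The maximum norm of a vector is denoted by $|\cdot|$. Since the scheme may evaluate coefficients in ghost cells, we fix extensions of $\Lambda$ and $\Pi$ to $[-l,2l]$. The following assumptions are used.
\begin{enumerate}
\item[\textbf{A1.}] Each $\lambda_i$ is continuous, and $0<\underline\lambda\le\lambda_i\le\overline\lambda$.
\item[\textbf{A2.}] The matrix $\Pi$ is continuous.
\item[\textbf{A3.}] If the components $i\ne i'$ move in the same direction, then $\Pi_{ii'}=0$ almost everywhere on the topological boundary of $Z_{ii'}=\{x\in[0,l]:\lambda_i(x)=\lambda_{i'}(x)\}$.
\end{enumerate}

\begin{Rk}
Assumption \textbf{A3} holds for every $\Pi$ when the sets $\partial Z_{ii'}$ have Lebesgue measure zero. This covers strictly hyperbolic systems, constant or real-analytic speeds with any multiplicities, and speeds that agree only on finitely many points and intervals. It also holds for all speeds when $\Pi$ is diagonal.
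\end{Rk}

For a sequence $a$ on $\mathbb Z$ write $\hat a(w)=\sum_na(n)w^n$, and let $\|\hat a\|_{\mathbb T}$ be the maximum of $|\hat a|$ on $|w|=1$. Powers of sequences are convolution powers, with unit $\delta_0$. Wiener's theorem states that $a\in\ell^1$ has a convolution inverse $a^{-1}\in\ell^1$ if $\hat a$ has no zero on the unit circle. In general $\|a^{-1}\|_{\ell^1}$ cannot be bounded in terms of $\|a\|_{\ell^1}$ and $\min|\hat a|$ alone \cite{Ni,GK}. The next definition describes a class in which a uniform bound does hold.

\begin{Def}[Tame family]
A \emph{block} is a sequence $u$ supported in a finite interval $I\subset\mathbb Z$ with $\|u\|_{\ell^2}\le|I|^{-1/2}$, where $|I|$ is the number of points of $I$. A family $(a_\nu)_{\nu\in\mathbb N}$ in $\ell^1(\mathbb Z)$ is \emph{tame} if for every $\eps>0$ there is $R$ such that, for all large $\nu$, $a_\nu$ lies within $\ell^1$-distance $\eps$ of a sum of $R$ blocks.
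\end{Def}

The positions and lengths of the intervals may depend on $\nu$ in any way. A block has $\ell^1$-norm at most one, so a tame family is bounded in $\ell^1$. A bounded multiple of a block is a sum of a bounded number of blocks.

For $0<c\le1$, the geometric law $g(n)=c(1-c)^{n-1}$, $n\ge1$, has mean $1/c$, variance $(1-c)/c^2$ and transform $\hat g(w)=cw/(1-(1-c)w)$.

\begin{Prop}\label{prop:basic}
\begin{itemize}
\item[a)] Sums, bounded multiples and convolutions of tame families are tame. If $(a_\nu)$ is tame, so is $(a_\nu^*)$, where $a^*(n)=\overline{a(-n)}$.
\item[b)] If $\mu$ is a finite convolution of geometric laws and has variance $\sigma^2$, then $\|\mu\|_{\ell^2}\le(1+4\sigma^2)^{-1/4}$.
\end{itemize}
\end{Prop}

\begin{proof}
a) Only convolution needs an argument. If $u,u'$ are blocks on $I,I'$ with $|I|\le|I'|$, then $\|u*u'\|_{\ell^2}\le|I'|^{-1/2}\le\sqrt2\,|I+I'|^{-1/2}$. Thus $u*u'/\sqrt2$ is a block. If $s,s'$ approximate $a,a'$ within $\eps$, then $s*s'$ approximates $a*a'$ within $\eps(\|a\|_{\ell^1}+\|a'\|_{\ell^1}+\eps)$.

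b) A geometric law with variance $v$ satisfies $|\hat g(e^{\mathrm i\theta})|^{-2}=1+2v(1-\cos\theta)$. Variances add under convolution, so
\[
\|\mu\|_{\ell^2}^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+2\sigma^2(1-\cos\theta)}=(1+4\sigma^2)^{-1/2}.\qedhere
\]
\end{proof}

The next proof bounds convolution powers by their $\ell^2$-norm and the size of their support, an idea familiar from Hulanicki's work \cite{Hu}. We combine it with a separation of scales along a subsequence, as in profile decompositions \cite{Ge}.

\begin{Thm}[Uniform inversion]\label{thm:wiener}
Let $(a_\nu)$ be tame, and suppose that $|\hat a_\nu(w)|\ge\delta>0$ for all $\nu$ and all $|w|=1$. Then $\sup_\nu\|a_\nu^{-1}\|_{\ell^1}<\infty$.
\end{Thm}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which these norms are bounded. We omit the index $\nu$. Let $A\ge\|a\|_{\ell^1}$ for all $\nu$ and put $v=\delta_0-A^{-2}a*a^*$. This family is tame, $0\le\hat v\le1-\delta^2/A^2$ on the circle, and
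\[
1/\hat a=A^{-2}\,\overline{\hat a}\sum_{N\ge0}\hat v^N .
\]
It is therefore enough to bound $\sum_N\|v^N\|_{\ell^1}$.

Take $\eps=\delta^2/(4A^2)$ and write $v=s+e$, where $\|e\|_{\ell^1}\le\eps$ and $s=u_1+\dots+u_R$. Here $u_i$ is a block on $I_i$, and $|I_1|\le\dots\le|I_R|$. Then $\|\hat s\|_{\mathbb T}\le\kappa:=1-3\eps$. After passing to a subsequence, each ratio $|I_{i+1}|/|I_i|$ is bounded or tends to infinity. Divide the blocks into consecutive groups at the ratios that tend to infinity. Let $s_r$ be the sum of the blocks in the first $r$ groups, with $s_0=0$, and let $L_r$ be the largest length in group $r$. With $C$ independent of $\nu$,
\begin{equation}\label{eq:scales}
\|s_r-s_{r-1}\|_{\ell^2}\le CL_r^{-1/2},\qquad \|s-s_r\|_{\ell^2}=o(L_r^{-1/2}).
\end{equation}
For $N\ge1$, both $s_r^N$ and $s_{r-1}^N$ are supported in the $N$-fold sumset of the union of the intervals in the first $r$ groups. This set is a union of at most $(N+1)^R$ intervals, each with at most $NL_r$ points.

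We first show that $\limsup_\nu\|\hat s_r\|_{\mathbb T}\le\kappa$. Let $|\hat s_r|$ attain its maximum on the circle at $w$. Put $\chi(n)=w^{-n}$ for $0\le n<L_r$, and $\chi(n)=0$ otherwise. Since $\hat\chi(w)=L_r$, the Cauchy--Schwarz inequality gives
\[
L_r\|\hat s_r\|_{\mathbb T}^N\le\|s_r^N*\chi\|_{\ell^1}\le\big((N+1)^{R+1}L_r\big)^{1/2}\|s_r^N*\chi\|_{\ell^2}.
\]
For fixed $N$, Parseval's identity and \eqref{eq:scales} give
\[
\|s_r^N*\chi\|_{\ell^2}\le\|s^N*\chi\|_{\ell^2}+NR^{N-1}\|s-s_r\|_{\ell^2}\|\chi\|_{\ell^1}\le(\kappa^N+o(1))L_r^{1/2}.
\]
Hence $\limsup_\nu\|\hat s_r\|_{\mathbb T}\le(N+1)^{(R+1)/(2N)}\kappa$, and we let $N\to\infty$.

For all large $\nu$ we now have $\|\hat s_r\|_{\mathbb T}\le1-2\eps$ for every $r$. Parseval's identity then yields, for all $N\ge1$ at once,
\[
\|s_r^N-s_{r-1}^N\|_{\ell^2}\le N(1-2\eps)^{N-1}\,CL_r^{-1/2}.
\]
The support of this difference has at most $(N+1)^RNL_r$ points, so $L_r$ cancels when we pass to the $\ell^1$-norm. Summation over $r$ gives $\|s^N\|_{\ell^1}\le C'(N+1)^{(R+3)/2}(1-2\eps)^N$ for $N\ge0$, with $C'$ independent of $\nu$ and $N$. By the binomial formula,
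\[
\|v^N\|_{\ell^1}\le C'(N+1)^{(R+3)/2}(1-\eps)^N,
\]
which is summable.
\end{proof}

\section{Numerical discretisation and stability in all $L^q$-norms}\label{sec:num}

Divide $[0,l]$ into cells $j=0,\dots,J-1$ with widths $h_j>0$ and centres $x_j$. The ghost cells $j=-1,J$ are mirror images of the two end cells. Put $t^n=n\dt$. A \emph{site} is a pair $\alpha=(i,j)$ of a component and a cell. Its upwind neighbour $\alpha^-$ is $(i,j-1)$ for $i\le m$ and $(i,j+1)$ for $i>m$. Its downwind neighbour is denoted by $\alpha^+$. A \emph{run} is a set of consecutive cells. The words ``first'' and ``last'' refer to the direction of the component in question.

For each $j$, each of the matrices $\Lambda^+$, $\Lambda^-$, $\Pi$ is evaluated at some point of cell $j$ or of an adjacent cell. The three points may differ. This defines $\lambda_\alpha$ and $\Pi_j$. With
\[
\tau_\alpha=h_j/\lambda_\alpha,\qquad c_\alpha=\dt/\tau_\alpha,
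\]
the upwind splitting scheme for \eqref{eq:pde}--\eqref{eq:bc} reads
\begin{subequations}\label{eq:scheme}
\begin{align}
\widetilde W_\alpha^n&=(1-c_\alpha)W_\alpha^n+c_\alpha W_{\alpha^-}^n,\\
W_j^{n+1}&=(I-\dt\,\Pi_j)\widetilde W_j^n+\dt\,F_j^n,\\
W_\inn^n&=KW_\out^n+Mb^n,\label{eq:dbc}
\end{align}
\end{subequations}
where $W_\inn=(W^+_{-1},W^-_J)$ and $W_\out=(W^+_{J-1},W^-_0)$. A \emph{grid} consists of the cells, the evaluation points and $\dt$. It is \emph{admissible} if the CFL condition $c_\alpha\le1$ holds at all sites. The scheme of \cite{WB} is the case $F=0$, $h_j=\Delta x$, with $\Lambda^\pm$ evaluated at $x_{j\mp1}$ and $\Pi$ at $x_j$. For $b=0$ and $F=0$ we write $W^{n+1}=SW^n$.

For a grid function $W$, a sequence $v$ of numbers or vectors, and a sequence $V$ of grid functions, put
\[
\|W\|_q^q=\sum_{i=1}^k\sum_{j=0}^{J-1}h_j|W_{i,j}|^q,\qquad
[v]_q^q=\dt\sum_{n\ge0}|v^n|^q,\qquad
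\nn V_q^q=\dt\sum_{n\ge0}\|V^n\|_q^q .
\]
Here and below, suprema are taken when $q=\infty$. The operator norm induced by $\|\cdot\|_q$ has the same symbol.

\begin{Def}[Discrete ISS]
The scheme is \emph{ISS in $L^q$ with constants $(C_1,\eta)$} if, for all $W^0$, $b$, $F$ and $n$,
\begin{equation}\label{eq:iss}
\|W^n\|_q\le C_1e^{-\eta t^n}\|W^0\|_q
+C_1\Big(\dt\sum_{s<n}\big(e^{-\eta(t^n-t^s)}(|b^s|+\|F^s\|_q)\big)^q\Big)^{1/q}.
\end{equation}
\end{Def}

For $q=\infty$ this is \eqref{eq:intro}. The last term is at most $C_1\max\{1,1/\eta\}\max_{s<n}(|b^s|+\|F^s\|_q)$, so for $q=2$ it implies discrete ISS in the sense of \cite{WB}.

Three lemmas prepare the main theorem. The first concerns transport alone.

\begin{Lem}\label{lem:transport}
Number the cells of a run $1,\dots,r$ in the direction of one component, and let
\[
v_j^{n+1}=(1-c_j)v_j^n+c_jv_{j-1}^n+\dt f_j^n,\qquad v_0^n=u^n,\qquad 0<c_j\le1 .
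\]
There is $C=C(l,\underline\lambda,\overline\lambda)$ such that, for $1\le q\le\infty$,
\begin{equation}\label{eq:tr1}
\sup_n\|v^n\|_q+\max_j[v_j]_q\le C\big(\|v^0\|_q+[u]_q+\nn f_q\big).
\end{equation}
If the initial values vanish and $g_j$ is the geometric law with parameter $c_j$, then
\begin{equation}\label{eq:tr2}
v_j=g_j*(v_{j-1}+\tau_jf_j),\qquad [v_j]_q\le[v_{j-1}]_q+\tau_j[f_j]_q .
\end{equation}
\end{Lem}

\begin{proof}
Since $c_j\tau_j=\dt$, induction on $n$ gives
\[
|v_j^n|\le\max\{\|v^0\|_\infty,[u]_\infty\}+(\tau_1+\dots+\tau_j)\nn f_\infty .
\]
This proves \eqref{eq:tr1} for $q=\infty$. For $q=1$, sum the inequality
\[
\tau_j|v_j^{n+1}|+\dt|v_j^n|\le\tau_j|v_j^n|+\dt|v_{j-1}^n|+\dt\,\tau_j|f_j^n|
\]
over an initial range of cells and an initial range of times. The other exponents follow by applying the Riesz--Thorin theorem to the maps from each of $v^0,u,f$ to each $v^n$ and each $v_j$. Solving the recursion in cell $j$ gives \eqref{eq:tr2}.
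\end{proof}

We next write the scheme as a feedback loop with a bounded number of channels. Assume \textbf{A1} and \textbf{A2}, fix $\eta>0$, and let the grid be admissible with $\dt$ below a threshold depending only on $\eta$ and the coefficients. Constants $C$ are independent of the grid and of $q$. Define $Q_j$ by
\[
(I-\dt\,Q_j)^{-1}=e^{\eta\dt}(I-\dt\,\Pi_j),\qquad\text{so that}\qquad Q_j=\eta I-\Pi_j+O(\dt).
\]
Put $V^n=e^{\eta t^n}W^n$, $\bar b^n=e^{\eta t^n}b^n$ and $\Phi^n=e^{\eta t^{n+1}}(I-\dt\,Q)F^n$. Then \eqref{eq:scheme} is equivalent to
\begin{equation}\label{eq:V}
V_\alpha^{n+1}=(1-c_\alpha)V_\alpha^n+c_\alpha V_{\alpha^-}^n+\dt\,(QV^{n+1}+\Phi^n)_\alpha,\qquad V_\inn=KV_\out+M\bar b .
\end{equation}

Let $\omega>0$ bound the entries of all $Q_j$ in absolute value, uniformly in the grid, and put $l_*=\min\{l,\underline\lambda/(2k\omega)\}$. Group the cells from left to right into \emph{segments}. A cell wider than $l_*$ is a segment by itself, and every other segment is a maximal run of length at most $l_*$. Two consecutive segments have total length greater than $l_*$, so there are at most $2l/l_*+1$ segments.

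Put $\theta_j=\min\{1,l_*/h_j\}\in[l_*/l,1]$. For each segment and each component, define the \emph{output} as the value of $V$ in the last cell. Define the \emph{input} as $\theta_jV_{\alpha^-}+(1-\theta_j)V_\alpha$, where $\alpha=(i,j)$ is the first site. Collect the outputs in a vector $y^n$ and the inputs in a vector $u^n$. If $\theta_j<1$, the first cell is also the last. Therefore
\begin{equation}\label{eq:loop}
u^n=\mathcal Ky^n+\mathcal M\bar b^n,
\end{equation}
where the matrices $\mathcal K,\mathcal M$ have bounded size and bounded entries. With $c_\alpha'=c_\alpha/\theta_j$ we have
\[
(1-c_\alpha)V_\alpha+c_\alpha V_{\alpha^-}=(1-c_\alpha')V_\alpha+c'_\alpha\big(\theta_jV_{\alpha^-}+(1-\theta_j)V_\alpha\big).
\]
Thus a wide cell responds to its input exactly as a cell of width $l_*$ would, and $c'_\alpha\le1$ for small $\dt$.

The \emph{open system} consists of the separate segments, with wide cells narrowed to $l_*$ and with $u$ prescribed. Imposing \eqref{eq:loop} on it recovers \eqref{eq:V}. Narrowing changes the norms only by bounded factors. In the next two proofs, $h_j$, $\tau_\alpha$ and $c_\alpha$ refer to the narrowed cells.

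\begin{Lem}\label{lem:open}
Solutions of the open system satisfy, for $1\le q\le\infty$,
\[
\sup_n\|V^n\|_q+[y]_q\le C\big(\|V^0\|_q+[u]_q+\nn\Phi_q\big).
\]
\end{Lem}

\begin{proof}
Work on one segment. Let $V_*$ be the solution with the same data and $Q=0$. Let $\mathcal RV$ be the transport solution with zero initial values, zero input and forcing $f^n=QV^{n+1}$. The open system is the equation $V=V_*+\mathcal RV$. It has only one solution, since $I-\dt\,Q_j$ is invertible. By \eqref{eq:tr2}, the operator $\mathcal R$ has norm at most $k\omega l_*/\underline\lambda\le1/2$ with respect to $\max_\alpha[V_\alpha]_q$. Hence
\begin{equation}\label{eq:neumann}
V=\sum_{r\ge0}\mathcal R^rV_*,\qquad\max_\alpha[V_\alpha]_q\le2\max_\alpha[V_{*,\alpha}]_q .
\end{equation}
Apply \eqref{eq:tr1} first to $V_*$, and then to $V$ with forcing $QV^{n+1}+\Phi^n$.
\end{proof}

For $V^0=0$ and $\Phi=0$, the open system gives $y=G*u$. The matrix sequence $G$ is supported in $n\ge1$, and it is summable by Lemma \ref{lem:open} with $q=1$. We analyse it through random travel times. The probabilistic reading of the upwind scheme is taken from Delarue and Lagouti\`ere \cite{DL}.

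\begin{Lem}\label{lem:tame}
Assume \textbf{A1}--\textbf{A3}. Along any sequence of admissible grids with $\dt\to0$ and a fixed number of segments, each entry of $G$ is tame.
\end{Lem}

\begin{proof}
Entries linking different segments vanish, so we consider one segment. Fix $0<\eps<1$. Constants $C_\eps$ may depend on $\eps$, but not on the grid.

\emph{Step 1: expansion in paths.} If $j'=j$, or if $j'$ is downwind of $j$ for component $i$, let $\Gamma_i(j,j')$ be the product of the transforms $\hat g_{i,j''}$ over the cells $j''$ from $j$ to $j'$, both included. A \emph{path} $\gamma$ with $r$ switches consists of components $i_0,\dots,i_r$ and cells $j_1,\dots,j_r$. Let $j_0$ be the first cell for $i_0$, and $j_{r+1}$ the last cell for $i_r$. We require all $\Gamma_{i_\rho}(j_\rho,j_{\rho+1})$ to be defined. By \eqref{eq:tr2} and \eqref{eq:neumann}, an entry of $G$ equals $\sum_\gamma a_\gamma\mu_\gamma$, summed over the paths with given initial and final components, where
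\[
a_\gamma=\prod_{\rho=1}^r\tau_{i_\rho,j_\rho}(Q_{j_\rho})_{i_\rho i_{\rho-1}},\qquad
\hat\mu_\gamma=w^{-r}\prod_{\rho=0}^r\Gamma_{i_\rho}(j_\rho,j_{\rho+1}).
\]
The factor $w^{-r}$ comes from the time level $n+1$ in the forcing. Each $\mu_\gamma$ is a probability law on the positive integers. The paths with $r$ switches have total weight $\sum|a_\gamma|\le2^{-r}$. At a cost of $\eps$ in $\ell^1$, we keep only those with $r\le r_0$, where $2^{-r_0}\le\eps$.

\emph{Step 2: division into runs.} Let $i\ne i'$ have the same direction. By \textbf{A3}, there are finitely many compact intervals $B\subset(0,l)\setminus\partial Z_{ii'}$ such that the integral of $|\Pi_{ii'}|$ over the rest of $[0,l]$ is at most $\eps$. Choose such intervals for every ordered pair. Take $\varrho>0$ so small that their closed $2\varrho$-neighbourhoods still lie in the respective sets $(0,l)\setminus\partial Z_{ii'}$, and that the entries of $\Pi$ vary by at most $\eps$ over a distance $2\varrho$. On each such neighbourhood, $\lambda_i-\lambda_{i'}$ vanishes either identically or nowhere.

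Make a one-cell run of each cell of the original grid that is wider than $\varrho$ or adjacent to such a cell. There are at most $3l/\varrho$ of these. In any other cell, every point is within $2\varrho$ of the evaluation points. Cut also wherever the cells begin or cease to meet one of the intervals $B$. This divides the segment into at most $C_\eps$ runs. For each ordered pair $(i,i')$, a run with more than one cell is of one of three kinds.
\begin{itemize}
\item \emph{Matched}: the directions agree and $\lambda_{i,j}=\lambda_{i',j}$ throughout the run. This includes $i=i'$.
\item \emph{Separated}: the directions are opposite, or $\tau_{i,j}-\tau_{i',j}$ has constant sign on the run and modulus at least $h_j/C_\eps$.
\item \emph{Exceptional}: the directions agree, $i\ne i'$, and the run meets none of the intervals chosen for $(i,i')$.
\end{itemize}
Over all exceptional runs, $\sum h_j|(Q_j)_{ii'}|\le(1+l)\eps+C\dt$. Once $\dt\le\eps$, the paths with a switch in a run that is exceptional for $(i_\rho,i_{\rho-1})$ have total weight at most $C\eps\sum_rr2^{1-r}\le C\eps$. We discard them.

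Sort the remaining paths into classes according to $r$, the components $i_0,\dots,i_r$, and the runs containing $j_1,\dots,j_r$. There are at most $C_\eps$ classes. For each class we shall find an interval $I$ such that
\begin{equation}\label{eq:goal}
\mu_\gamma(\mathbb Z\setminus I)\le\eps\ \text{ for all $\gamma$ in the class},\qquad
\Big\|1_I\sum_{\gamma\text{ in the class}}a_\gamma\mu_\gamma\Big\|_{\ell^2}\le C_\eps|I|^{-1/2}.
\end{equation}
The total weight of all paths is at most $2$. Hence \eqref{eq:goal} places the entry of $G$ within $C\eps$ of a sum of $C_\eps$ blocks, as required.

\emph{Step 3: classes with a separated switch.} Let switch $\rho$ lie in a separated run. Write $i=i_{\rho-1}$, $i'=i_\rho$, $j=j_\rho$, and fix the other switching cells. The permitted values of $j$ form an interval. By symmetry, assume that $i$ moves to the right. Put
\[
N_j=\Gamma_i(j_{\rho-1},j)\,\Gamma_{i'}(j,j_{\rho+1}),\qquad z=\frac{1-w}{w\,\dt},
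\]
and note that $1/\hat g_\alpha=1+\tau_\alpha z$.

If $i'$ also moves to the right, the definitions $R_j=N_j/\hat g_{i',j}$ and $R_{j-1}=N_j/\hat g_{i,j}$ are consistent, and
\[
(\tau_{i',j}-\tau_{i,j})N_j=z^{-1}(R_j-R_{j-1}).
\]
If $i'$ moves to the left, the definitions $R_j=N_j$ and $R_{j-1}=N_j/(\hat g_{i,j}\hat g_{i',j})$ are consistent, and
\[
\tau_{i',j}N_j+\tau_{i,j}N_j/\hat g_{i',j}=z^{-1}(R_{j-1}-R_j).
\]
All the $N_j$, $N_j/\hat g_{i',j}$ and $R_j$ are transforms of probability laws on $n\ge0$. In particular, the coefficients of $z^{-1}R_j$ lie in $[0,\dt]$. In both cases the sum over $j$ telescopes and the terms on the left have one sign. Every coefficient of $\sum_jh_jN_j$ is therefore at most $C_\eps\dt$.

Convolution with the remaining probability laws preserves this bound. Summing over the other switching cells with their weights, we obtain
\[
\sum_{\gamma\text{ in the class}}|a_\gamma|\,\mu_\gamma(n)\le C_\eps\dt\qquad\text{for all }n .
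\]
Each $\mu_\gamma$ has mean at most $n_*=(r+1)l_*/(\underline\lambda\dt)$. By Markov's inequality, \eqref{eq:goal} holds with $I=[0,n_*/\eps]\cap\mathbb Z$.

\emph{Step 4: the other classes.} Now each switch lies in a one-cell run or in a matched run with several cells. Let $\mathcal E$ be the set of switches of the second kind. Let $T_i(j)$ be $\Gamma_i$ taken from the first cell to $j$. Then
\[
\hat\mu_\gamma=T_{i_r}(j_{r+1})\prod_{\rho=1}^r\frac{T_{i_{\rho-1}}(j_\rho)}{T_{i_\rho}(j_\rho)}\;w^{-1}\hat g_{i_\rho,j_\rho}.
\]
The quotient is unchanged when $j_\rho$ moves within a matched run. Consequently
\begin{equation}\label{eq:base}
\hat\mu_\gamma=\hat\mu\prod_{\rho\in\mathcal E}w^{-1}\hat g_{i_\rho,j_\rho},
\end{equation}
where $\mu$ is the same for the whole class. It is obtained, up to a shift, by deleting the first factor of $\Gamma_{i_\rho}(j_\rho,j_{\rho+1})$ for each $\rho\in\mathcal E$. Thus $\mu$ is a shifted convolution of geometric laws. Let $\bar n$ be its mean and $\sigma^2$ its variance.

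Each deleted factor still occurs in $\mu$. Indeed, the factor that the path acquires on arriving in cell $j_\rho$ is not deleted, and all its switches in that cell are between equal speeds. For $\rho\in\mathcal E$ and $c=c_{i_\rho,j_\rho}$ we therefore have $(1-c)/c^2\le\sigma^2$. The law with transform $w^{-1}\hat g_{i_\rho,j_\rho}$ lives on $n\ge0$ and has mean $(1-c)/c\le\sqrt{1-c}/c\le\sigma$. By \eqref{eq:base} and Proposition \ref{prop:basic} b),
\[
\sum_n|n-\bar n|\,\mu_\gamma(n)\le(r+1)\sigma,\qquad\|\mu_\gamma\|_{\ell^2}\le(1+4\sigma^2)^{-1/4}.
\]
So \eqref{eq:goal} holds with $I=\{n:|n-\bar n|\le(r+1)(1+\sigma)/\eps\}$.
\end{proof}

The main result can now be stated.

\begin{Thm}[Stability]\label{thm:main}
Assume \textbf{A1} and \textbf{A2}. Let $p\in[1,\infty]$, $C_0\ge1$ and $0<\eta<\eta_0$. There is a constant $C_1$, depending only on these numbers and on $l,\Lambda,\Pi,K,M$, with the following property. On every admissible grid for which
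\begin{equation}\label{eq:hyp}
\|S^n\|_p\le C_0e^{-\eta_0t^n},\qquad n\ge0,
\end{equation}
the scheme \eqref{eq:scheme} is ISS in $L^p$ with constants $(C_1,\eta)$. If \textbf{A3} also holds, it is ISS in $L^q$ with constants $(C_1,\eta)$ for every $q\in[1,\infty]$.
\end{Thm}

\begin{proof}
Suppose not. Then for each $\nu\in\mathbb N$ there are an admissible grid satisfying \eqref{eq:hyp} and an exponent $q$ for which \eqref{eq:iss} fails with $C_1=\nu$. Here $q=p$ if \textbf{A3} is not assumed. We obtain a contradiction by proving \eqref{eq:iss} with one constant along a subsequence.

If $\dt$ is bounded below along a subsequence, so are all the widths $h_j\ge\underline\lambda\dt$. The norms $\|\cdot\|_q$ are then uniformly equivalent, and $b^n$ acts as a distributed forcing of size at most $C|b^n|$. Duhamel's formula, \eqref{eq:hyp} and H\"older's inequality give \eqref{eq:iss}. We may therefore assume that $\dt\to0$ and that the number of segments is constant.

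Since $G$ is supported in $n\ge1$, the matrix sequence $\delta_0I-\mathcal KG$ has a unique convolution inverse $H$ supported in $n\ge0$. We do not yet know that $H$ is summable.

\emph{Step 1: convolution with $H$ is uniformly bounded on $\ell^p$.} Let $[d]_p<\infty$. Solve the open system with $V^0=0$, $\Phi=0$ and $u=\mathcal Ky+d$, so that $u=H*d$. On the original cells this reads
\begin{equation}\label{eq:jump}
V_\alpha^{n+1}=(1-c_\alpha)V_\alpha^n+c_\alpha(V_{\alpha^-}^n+e_\alpha^n)+\dt\,(QV^{n+1})_\alpha,\qquad V_\inn=KV_\out .
\end{equation}
At the first site of a segment, $e_\alpha$ is the corresponding entry of $d$ divided by $\theta_j$. Elsewhere it is zero. Thus $\sum_\alpha[e_\alpha]_p\le C[d]_p$.

We remove the jumps $e_\alpha$ with two transport solutions that start from zero. Let $U$ solve the recursion in \eqref{eq:jump} with $Q=0$ and $U_\inn=0$. Let $U'$ solve it with $Q=0$, $e=0$ and $U'_\inn=KU_\out$. By \eqref{eq:tr2}, $[U_\alpha]_p+[U'_\alpha]_p\le C[d]_p$ at every site, ghost sites included.

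Define $\chi=1$ at the inflow ghost sites and $\chi_\alpha=\chi_{\alpha^-}-h_j/l$. Then $\chi$ vanishes in the last cell of each component, so $Y=U+\chi U'$ satisfies $Y_\inn=KY_\out$. Substitution shows that $X=V-Y$ solves \eqref{eq:V} with $X^0=0$, $\bar b=0$ and
\[
\Phi_\alpha^n=(QY^{n+1})_\alpha+\frac{\lambda_\alpha}{l}(U')_{\alpha^-}^n,\qquad\nn\Phi_p\le C[d]_p .
\]
Equivalently, $X^{n+1}=e^{\eta\dt}SX^n+\dt(I-\dt\,Q)^{-1}\Phi^n$. By \eqref{eq:hyp} and Young's inequality, $\nn X_p\le C[d]_p$. Hence $\nn V_p\le C[d]_p$, and H\"older's inequality gives
\begin{equation}\label{eq:avg}
\sum_{i,j}h_j[V_{i,j}]_p\le C[d]_p .
\end{equation}

Apply \eqref{eq:tr2} to \eqref{eq:jump} and use \eqref{eq:avg} for the source term. Whenever $\alpha'$ is downwind of $\alpha$ in the same component, we get
\[
[V_{\alpha'}]_p\le[V_\alpha]_p+C[d]_p .
\]
Take $\alpha'$ to be the last site and average over $\alpha$ with weights $h_j/l$. This gives $[V_\out]_p\le C[d]_p$, and hence the same bound for $V_\inn$. Taking $\alpha$ to be a ghost site now bounds $[V_{\alpha'}]_p$ at every site. Therefore
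\begin{equation}\label{eq:Hp}
[H*d]_p\le C[d]_p .
\end{equation}

\emph{Step 2: under \textbf{A3}, $H$ is uniformly bounded in $\ell^1$.} By \eqref{eq:Hp}, the entries of $H$ are bounded sequences, so $\hat H$ is holomorphic in $|w|<1$. For such $w$, the map $d\mapsto\hat d(w)$ is a non-zero bounded functional on $\ell^p(\{n\ge0\})$. Composing it with convolution by an entry of $H$ multiplies it by the corresponding entry of $\hat H(w)$. Comparing norms and using \eqref{eq:Hp}, we see that the entries of $\hat H(w)$ are bounded by $C$.

Let $a=\det(\delta_0I-\mathcal KG)$, computed with convolution products. Since $\hat a\det\hat H=1$ in the open disc and $a\in\ell^1$, we have $|\hat a|\ge\delta>0$ on the closed disc, with $\delta$ independent of the grid. By Lemma \ref{lem:tame} and Proposition \ref{prop:basic} a), $a$ is tame. Theorem \ref{thm:wiener} bounds $\|a^{-1}\|_{\ell^1}$ uniformly. The function $1/\hat a$ is holomorphic in the disc and continuous on its closure, so $a^{-1}$ is supported in $n\ge0$. Cramer's rule gives
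\[
H=a^{-1}*\operatorname{adj}(\delta_0I-\mathcal KG).
\]
The entries of $H$ are thus uniformly bounded in $\ell^1$. In particular, \eqref{eq:Hp} holds for all exponents $q$ with one constant.

\emph{Step 3: the ISS estimate.} Fix $n$ and set $b^s=0$ and $F^s=0$ for $s\ge n$. This does not alter $W^n$. Let $y_*$ be the output of the open system with data $V^0,\Phi$ and $u=0$. Then $y=y_*+G*u$, and \eqref{eq:loop} gives $u=H*(\mathcal Ky_*+\mathcal M\bar b)$. Use Lemma \ref{lem:open} for $y_*$, then Step 1 or Step 2 for $u$, and then Lemma \ref{lem:open} for $V$. The result is
\[
\|V^n\|_q\le C\big(\|V^0\|_q+[\bar b]_q+\nn\Phi_q\big).
\]
Multiplication by $e^{-\eta t^n}$ gives \eqref{eq:iss} with a constant independent of $\nu$, which is the required contradiction.
\end{proof}

\begin{Rk}
ISS in $L^p$ contains \eqref{eq:hyp} as the case of zero disturbances. Hence, under \textbf{A1}--\textbf{A3} and for any family of admissible grids, uniform exponential decay in one $L^p$-norm is necessary and sufficient for uniform ISS in all $L^q$-norms. The supremum of the uniform decay rates is the same for all $q$.
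\end{Rk}

We now give two ways to verify \eqref{eq:hyp}. Attach a number $d_\alpha>0$ to every site, and also to the site just beyond the last cell of each component. Put $p_\alpha=d_\alpha/\lambda_\alpha$ and $P_j=\diag\{p_{1,j},\dots,p_{k,j}\}$ for $0\le j<J$. Let $D_\inn$ be the diagonal matrix of the $d_\alpha$ in the first cells, and $D_\out$ that of the $d_\alpha$ beyond the last cells. Consider the following conditions.
\begin{enumerate}
\item[\textbf{C1.}] $d_\alpha-d_{\alpha^+}\ge2\eta_0h_jp_\alpha$ at every site $\alpha=(i,j)$ with $0\le j<J$.
\item[\textbf{C2.}] $P_j\Pi_j+\Pi_j^\top P_j-\dt\,\Pi_j^\top P_j\Pi_j$ is positive semi-definite for every $j$.
\item[\textbf{C3.}] $D_\out-(1+\xi)K^\top D_\inn K$ is positive semi-definite for some $\xi\ge0$.
\end{enumerate}
For the grids of \cite{WB} and $\xi>0$, these are the matrix conditions of \cite[Theorem 2]{WB}, and $2\eta_0$ is the decay rate of the Lyapunov function there.

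\begin{Cc}\label{cor:disc}
Assume \textbf{A1}--\textbf{A3}, and let $0<\eta<\eta_0$ and $0<\zeta\le\beta$. There is $C_1$ such that, on every admissible grid carrying weights $\zeta\le p_\alpha\le\beta$ that satisfy \textbf{C1}--\textbf{C3}, the scheme is ISS in every $L^q$, $1\le q\le\infty$, with constants $(C_1,\eta)$.
\end{Cc}

\begin{proof}
The following calculation is the undisturbed case of the one in \cite{WB}. Let $b=0$, $F=0$ and $\mathcal L(W)=\sum\tau_\alpha d_\alpha W_\alpha^2=\sum h_jW_j^\top P_jW_j$. By convexity, $\tau_\alpha\widetilde W_\alpha^2\le\tau_\alpha W_\alpha^2+\dt(W_{\alpha^-}^2-W_\alpha^2)$. Multiplying by $d_\alpha$, summing and using \textbf{C3}, we obtain
\begin{equation}\label{eq:convex}
\mathcal L(\widetilde W^n)\le\mathcal L_*(W^n),\qquad
\mathcal L_*(W):=\mathcal L(W)+\dt\sum_\alpha(d_{\alpha^+}-d_\alpha)W_\alpha^2 .
\end{equation}
By \textbf{C1}, $\mathcal L_*\le e^{-2\eta_0\dt}\mathcal L$. By \textbf{C2}, $\mathcal L(W^{n+1})\le\mathcal L(\widetilde W^n)$. Thus \eqref{eq:hyp} holds with $p=2$ and $C_0=\sqrt{\beta/\zeta}$, and Theorem \ref{thm:main} applies.
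\end{proof}

Conditions \textbf{C1} and \textbf{C2} make transport and source dissipate separately. On fine grids only their sum matters.

\begin{Cc}\label{cor:cont}
Assume \textbf{A1}--\textbf{A3}. Let $P=\diag\{P^+,P^-\}$ be a positive diagonal matrix function with $\Lambda P\in C^1([0,l])$ such that, in the sense of quadratic forms,
\begin{gather*}
-(\Lambda P)'+\Pi^\top P+P\Pi\ge2\eta_0P\quad\text{on }[0,l],\\
\diag\{(\Lambda^+P^+)(l),(\Lambda^-P^-)(0)\}\ge K^\top\diag\{(\Lambda^+P^+)(0),(\Lambda^-P^-)(l)\}K .
\end{gather*}
For $0<\eta<\eta_0$ there are $h_*>0$ and $C_1$ such that, on every admissible grid with $\max_jh_j\le h_*$, the scheme is ISS in every $L^q$, $1\le q\le\infty$, with constants $(C_1,\eta)$.
\end{Cc}

\begin{proof}
Let $d_\alpha$ be the value of $\lambda_iP_{ii}$ at the upwind face of cell $j$. Then \textbf{C3} holds with $\xi=0$, and so does \eqref{eq:convex}. As $\max_jh_j\to0$ we have $\dt\to0$ and, uniformly in $\alpha$,
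\[
\tau_\alpha d_\alpha=h_j\big(P_{ii}(x_j)+o(1)\big),\qquad d_{\alpha^+}-d_\alpha=h_j\big((\Lambda P)'_{ii}(x_j)+o(1)\big).
\]
Inserting $W_j^{n+1}=(I-\dt\,\Pi_j)\widetilde W_j^n$ into $\mathcal L_*$ gives
\[
\mathcal L_*(W^{n+1})=\mathcal L(\widetilde W^n)+\dt\sum_jh_j(\widetilde W_j^n)^\top\Big(\big((\Lambda P)'-\Pi^\top P-P\Pi\big)(x_j)+o(1)\Big)\widetilde W_j^n .
\]
Fix $\eta_1\in(\eta,\eta_0)$. On fine grids the right side is at most $e^{-2\eta_1\dt}\mathcal L(\widetilde W^n)\le e^{-2\eta_1\dt}\mathcal L_*(W^n)$, and $\mathcal L_*$ is uniformly equivalent to $\|\cdot\|_2^2$. Theorem \ref{thm:main} applies with $\eta_1$ in place of $\eta_0$.
\end{proof}

\section{Applications and examples}\label{sec:appl}

We apply the results to linear and semilinear systems, and then show why \textbf{A3} is needed.

\subsection{Linear systems and the Saint-Venant equations}

For a $2\times2$ system with speeds of opposite signs, \textbf{A3} is vacuous. This includes the linearised subcritical Saint-Venant equations and the linearised subsonic isothermal Euler equations considered in \cite{WB}. For these models, any mesh-independent exponential $L^2$-decay estimate for the scheme gives mesh-independent pointwise bounds under bounded measurement errors. A negative diagonal entry of $\Pi$, as in the Euler example of \cite{WB}, rules out \textbf{C2}. It does not by itself rule out Corollary \ref{cor:cont}.

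The linear test problem of \cite{WB} has $l=1$ and
\[
\Lambda=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0.3&-0.1\\-0.1&0.3\end{bmatrix},\qquad
K=\begin{bmatrix}0&0.5\\0.5&0\end{bmatrix}.
\]
With $d_\alpha=1$, inequality \eqref{eq:convex} shows that the transport step does not increase the $L^2$-norm. The eigenvalues of $\Pi$ are $0.2$ and $0.4$, and $\dt\le1$, so $\|S\|_2\le1-0.2\dt$. For each $0<\eta<0.2$, estimate \eqref{eq:intro} therefore holds with one constant on all admissible grids.

For an example in which \eqref{eq:rho} fails, take $k=4$, $m=2$, $\Pi=0$, any speeds satisfying \textbf{A1}, and
\[
K=\kappa\begin{bmatrix}0&O\\O&0\end{bmatrix},\qquad O=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\frac1{\sqrt2}<\kappa<1 .
\]
The matrix $(|K_{ii'}|)$ has spectral radius $\sqrt2\kappa$, so $\rho_\infty(K)\ge\sqrt2\kappa>1$. On the other hand, $K^\top K=\kappa^2I$. Corollary \ref{cor:cont} applies with $\Lambda^+P^+=\kappa^{2x/l}I$, $\Lambda^-P^-=\kappa^{2(l-x)/l}I$ and $\eta_0=\underline\lambda\,|\ln\kappa|/l$. It gives maximum-norm ISS uniformly on fine admissible grids.

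\subsection{Semilinear systems with nonlinear feedback}

A maximum-norm estimate allows nonlinear terms to be treated as disturbances, in a neighbourhood of zero that does not shrink with the cells.

\begin{Cc}
Assume \textbf{A1}--\textbf{A3}, and fix $p,C_0,\eta,\eta_0$ as in Theorem \ref{thm:main}. Let $f(x,v)$ and $\varphi(v)$ vanish at $v=0$ and be $o(|v|)$ as $v\to0$, uniformly in $x$. In \eqref{eq:scheme}, put $F_j^n=f(x_j,\widetilde W_j^n)$ and add $\varphi(W_\out^n)$ to the right side of \eqref{eq:dbc}. There are $\delta,C_2>0$ such that, on every admissible grid whose linear scheme satisfies \eqref{eq:hyp}, the bound $\|W^0\|_\infty+\sup_s|b^s|\le\delta$ implies
\[
\|W^n\|_\infty\le C_2\Big(e^{-\eta t^n}\|W^0\|_\infty+\max_{s<n}e^{-\eta(t^n-t^s)}|b^s|\Big),\qquad n\ge0 .
\]
\end{Cc}

\begin{proof}
Take $C_1$ from Theorem \ref{thm:main} with $M$ replaced by $I$. There is $\varrho>0$ such that $\|W^s\|_\infty\le\varrho$ and $|b^s|\le\varrho$ imply $\|\widetilde W^s\|_\infty\le C(\|W^s\|_\infty+|b^s|)$ and
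\[
|\varphi(W^s_\out)+Mb^s|+\|F^s\|_\infty\le\frac{\|W^s\|_\infty}{2C_1}+C|b^s| .
\]
Suppose these smallness conditions hold for $s<n$, and put $m_n=\max_{s\le n}e^{\eta t^s}\|W^s\|_\infty$. Then \eqref{eq:intro} gives
\[
m_n\le C_1\|W^0\|_\infty+\tfrac12m_n+CC_1\max_{s<n}e^{\eta t^s}|b^s| .
\]
This proves the estimate at step $n$, with some $C_2\ge1$. For $\delta=\varrho/C_2$ it also gives $\|W^n\|_\infty\le\varrho$, and induction completes the proof.
\end{proof}

\subsection{A smooth system for which assumption A3 is needed}

Let $Z\subset[0,1]$ be the Cantor set obtained by removing, at stage $n\ge1$, an open middle interval of length $4^{-n}$ from each of the $2^{n-1}$ remaining intervals. Its measure is $1/2$. Put $\beta_n=2^{-n^2}$ and $\varrho_n=\sum_{r>n}\beta_r<\beta_n$. Take $\psi_0\in C^\infty(\mathbb R)$ positive on $(0,1)$, zero elsewhere, and with integral one. On each interval $(x_*,x_*+4^{-n})$ removed at stage $n$, set
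\[
\psi(x)=(\beta_n-\varrho_n)\,4^n\psi_0\big(4^n(x-x_*)\big),
\]
and set $\psi=0$ elsewhere. Since $\sum_n\beta_n4^{nr}<\infty$ for every $r$, we have $\psi\in C^\infty(\mathbb R)$. Consider, on $[0,1]$,
\begin{equation}\label{eq:ex}
\begin{aligned}
\partial_tW_1+\partial_xW_1+W_1-8W_2&=0,&\qquad W_1(0,t)&=\tfrac12W_3(0,t)+b_1(t),\\
(1+\psi)\partial_tW_2+\partial_xW_2+8W_1+W_2&=0,& W_2(0,t)&=b_2(t),\\
\partial_tW_3-\partial_xW_3&=0,& W_3(1,t)&=\tfrac12W_1(1,t)+b_3(t).
\end{aligned}
\end{equation}
After division of the second equation by $1+\psi$, this is a system of the form treated in \cite{WB}. Assumption \textbf{A3} fails because $\partial Z_{12}=Z$. Define the maximum-norm gain on $J$ cells by
\[
\gamma_J=\sup\big\{\|W^n\|_\infty:\ n\ge0,\ W^0=0,\ F=0,\ \textstyle\sup_s|b^s|\le1\big\}.
\]

\begin{Thm}\label{thm:sharp}
Discretise \eqref{eq:ex} on the uniform grids of \cite{WB}, with any admissible time steps. For all large $J$, conditions \textbf{C1}--\textbf{C3} hold with $\xi=1/4$ and with $\eta_0,\zeta,\beta>0$ independent of $J$. Nevertheless $\gamma_J\to\infty$ as $J\to\infty$.
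\end{Thm}

The mechanism is the Wiener--Pitt phenomenon \cite{WP}, in the classical form of a measure whose convolution powers are mutually singular \cite[Chapter 5]{Ru}.

\begin{proof}
\emph{Step 1: the Lyapunov conditions.} Take $d_{1,j}=d_{2,j}=e^{-x_j/2}$ and $d_{3,j}=e^{x_j/2}$. Then $d_\alpha-d_{\alpha^+}=(1-e^{-\Delta x/2})d_\alpha$, which gives \textbf{C1}. The matrix in \textbf{C2} has zero third row and column, and its upper block is $2e^{-x_j/2}I+O(\Delta x)$. The matrix in \textbf{C3} tends to
\[
\diag\big\{e^{-1/2}-\tfrac5{16}e^{1/2},\ e^{-1/2},\ \tfrac{11}{16}\big\},
\]
which is positive definite because $e<16/5$.

\emph{Step 2: the limit of the impulse responses.} Let $W^0=0$, $b_1=\delta_0$ and $b_2=b_3=0$. Let $\mathcal H_J$ be the measure with mass $W^n_{1,J-1}$ at $t^n$. Testing the scheme with inputs $b_1^s=\pm1$ shows that the total variation of $\mathcal H_J$ is at most $\gamma_J$.

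Fix $s>0$ and put $w=e^{-s\dt}$. The transforms of the solution converge at $w$, by the $L^2$-decay that follows from Step 1. For the two right-moving components the scheme gives
\[
\hat W^+_{j-1}=\big(I+\Delta x\,A(x_j)+O(\Delta x^2)\big)\hat W^+_j,\qquad
A(x)=\begin{bmatrix}s+1&-8\\8&s+1+s\psi(x)\end{bmatrix}.
\]
This is a consistent one-step method for $Y'=-AY$. Let $U(s)=Y_1(1)$ for the solution with $Y(0)=(1,0)^\top$. In the same way, the transfer factor of the third component tends to $e^{-s}$.

Put $\phi(x)=\int_0^x\psi$. Removing the diagonal of $A$ by integrating factors and iterating, we find
\[
U(s)=e^{-1-s}\sum_{a\ge0}(-64)^a\int e^{-st}\,d\mu_a(t).
\]
Here $\mu_0=\delta_0$, and $\mu_a$ is the image of Lebesgue measure on $\{0<z_1<\dots<z_{2a}<1\}$ under the non-negative function $\sum_{\rho=1}^a(\phi(z_{2\rho})-\phi(z_{2\rho-1}))$. By the boundary conditions, for large $s$ the Laplace transform of $\mathcal H_J$ tends to $U/(1-e^{-s}U/4)$. This is the Laplace transform, absolutely convergent for large $s$, of the locally finite measure
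\begin{equation}\label{eq:calH}
\mathcal H=4\sum_{N\ge1}(4e)^{-N}\sum_{a_1,\dots,a_N\ge0}(-64)^{a_1+\dots+a_N}\,\delta_{2N-1}*\mu_{a_1}*\dots*\mu_{a_N}.
\end{equation}
If $\gamma_J$ were bounded along a subsequence, a further subsequence of $\mathcal H_J$ would converge weak-$*$ to a finite measure on $[0,\infty)$. By uniqueness of Laplace transforms, that measure would be $\mathcal H$. It remains to show that $\mathcal H$ has infinite total variation.

\emph{Step 3: absence of cancellation.} The integral of $\psi$ over an interval remaining after stage $n$ is $\sum_{r>n}2^{r-n-1}(\varrho_{r-1}-2\varrho_r)=\varrho_n$. Hence, if $z\in Z$ has binary address $(\epsilon_n)$, then $\phi(z)=\sum_n\epsilon_n\beta_n$. Under normalised Lebesgue measure on $Z$, the $\epsilon_n$ are independent and take the values $0$ and $1$ with equal probability. For integers $a\ge0$ let
\[
E_a=\Big\{X_0+\sum_{n\ge1}X_n\beta_n:\ X_n\in\mathbb Z,\ |X_n|\le a\text{ for }n\ge1,\ \lim_{n\to\infty}\frac1n\sum_{r=1}^nX_r^2=\frac a2\Big\}.
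\]
These sets are analytic, hence measurable for all the measures considered. They have Lebesgue measure zero: for fixed $X_0$, the numbers in question are covered by $(2a+1)^n$ intervals of length $2a\varrho_n$.

The sets $E_a$ are also pairwise disjoint. Suppose two bounded integer sequences represent the same number. The difference of their $n$th partial sums lies in $\beta_n\mathbb Z$ and is $O(\varrho_n)=o(\beta_n)$, so it vanishes for large $n$. The two sequences then agree from some index on, and they determine the same $a$.

Consider a term of \eqref{eq:calH} with $a_1+\dots+a_N=a$. The part in which some integration variable lies outside $Z$ is absolutely continuous, because $\phi'>0$ on each removed interval. It gives no mass to $\bigcup_{a'}E_{a'}$. The part in which all $2a$ variables lie in $Z$ is carried by $E_a$. Indeed, under the normalised product measure on $Z^{2a}$ the digits $X_n$ are independent, each is a sum of $a$ differences of independent bits, and each has second moment $a/2$. The strong law of large numbers applies, and restricting to ordered variables preserves null sets.

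All contributions to $E_a$ therefore have the sign $(-1)^a$. The part of $\mu_a$ with all variables in $Z$ has mass $2^{-2a}/(2a)!$. It follows that the total variation of $\mathcal H$ is at least
\[
4\sum_{N\ge1}(4e)^{-N}\Big(\sum_{a\ge0}\frac{64^a\,2^{-2a}}{(2a)!}\Big)^N=4\sum_{N\ge1}\Big(\frac{\cosh4}{4e}\Big)^N .
\]
Since $\cosh4>27>4e$, this series diverges.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under \textbf{A1}--\textbf{A3} and the CFL condition, exponential decay of the undisturbed upwind splitting scheme in one $L^p$-norm implies ISS in all $L^q$-norms. The loss in the rate is arbitrarily small, and the constant does not depend on the grid. In particular, the quadratic Lyapunov conditions of \cite{WB} then control the discrete solution pointwise, also locally under semilinear perturbations. The example of Theorem \ref{thm:sharp} shows that smoothness of the coefficients cannot replace \textbf{A3}.

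Several questions remain. The constant $C_1$ comes from a subsequence argument, and an explicit bound would be useful in design. We have shown that \textbf{A3} cannot be omitted, but not that it is the weakest possible condition. Quasilinear systems and schemes of higher order are not covered by the proofs given here.

\end{document}
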